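\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,enumitem}
\usepackage[ruled,lined,noend,linesnumbered]{algorithm2e}
\SetArgSty{textrm}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1 }}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Building Prefix Structures in Parallel with Digit Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many geometric queries can be answered from the \emph{prefix structures} of a sweep, the versions of a persistent structure after each of $n$ events. Sun and Blelloch showed how to build them in parallel when the updates come from an associative operation with costs like those of balanced trees. They obtain $O(n\log n)$ work and $O(\sqrt n\log^{1.5}n)$ depth from a three-step analysis, and then $O(\frac1\epsilon n\log n)$ work and $\tilde O(n^\epsilon)$ depth from a second, recursive argument.

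In this paper, we derive both results from one recurrence and two counts. The work bound counts multiples, and the depth bound is a digit sum. The only cost assumption needed is that a prefix can be extended by $\ell$ events in $O(\ell\log n)$ work and $O(\log^2n)$ depth, which follows from their assumptions. For every integer $c\ge1$, this gives $O(cn\log n)$ work and $O(cn^{1/c}\log^2n)$ depth.
\end{abstract}

\section{Introduction}

Sweeping is one of the basic techniques of computational geometry. A sweep visits $n$ events in order and updates a data structure at each of them. If every version is kept, a two-dimensional query can often be answered by searching one or two versions. In this paper, we study how to build all of these versions, the \emph{prefix structures}, in parallel.

Sun and Blelloch~\cite{SB} solve this problem for sweeps defined by an associative combine function, under the costs in Table~\ref{tab:costs}, and apply the solution to range, segment and rectangle queries. Their algorithm has three steps. The proof of their Theorem~1 bounds the work and the depth of each step, and then chooses a number of blocks that balances the depths. The proof of their Corollary~1 applies the algorithm recursively, accounts for each round, and balances the depths again.

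Our goal is a single, simpler proof of both statements. We compute every prefix structure by the same rule: the $i$-th is obtained from the $(i-\ell)$-th, where $\ell$ is the largest power of a fixed base that divides $i$. Each value of $\ell$ then costs $O(n\log n)$ work in total, and the number of times the rule is applied on the way to $i$ is the digit sum of $i$. These two facts are the whole proof (Theorem~\ref{thm:main}). It has no separate steps, no accounting by rounds and no depths to balance. It also needs no divisibility condition on $n$, no separate update function, and only a crude bound on the cost of combining.

Table~\ref{tab:results} lists the resulting bounds. The trade-off between work and depth is that of~\cite{SB}, with its logarithmic factors made explicit; our contribution is the proof. Since their Theorem~1 names a particular algorithm, we also recover the bound for that algorithm (Theorem~\ref{thm:three}).

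\begin{table}[ht]
\centering\small
\begin{tabular}{l|c|c}
\hline
 & \textbf{Work} & \textbf{Depth}\\
\hline
Theorem 1 of \cite{SB} & $n\log n$ & $\sqrt n\log^{1.5}n$\\
Corollary 1 of \cite{SB} & $\frac1\epsilon n\log n$ & $n^\epsilon\,\mathrm{polylog}\,n$\\
\hline
This paper, any integer $c\ge1$ & $cn\log n$ & $cn^{1/c}\log^2n$\\
This paper, $c=3$ & $n\log n$ & $n^{1/3}\log^2n$\\
\hline
\end{tabular}
\caption{\textbf{Costs of building all prefix structures} - All entries are asymptotic upper bounds, for an associative combine function with the costs in Table~\ref{tab:costs}.}
\label{tab:results}
\end{table}

\section{Related Work}

The closest work is~\cite{SB}, which builds on augmented maps~\cite{PAM} and contains the only proof of the general statement that we know. We take from it the setting and the idea of folding a block of events and combining the result with an earlier prefix. Unrolling its recursion, with $n$ a power of the number of blocks, gives the dependencies between prefixes that we use. Writing them in closed form is what shortens the analysis.

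The indexing is classical. In base two, reaching $i$ from $i$ minus its lowest set bit underlies the prefix circuit of Brent and Kung~\cite{BK} and the partial-sum structures of Ryabko~\cite{Ryabko} and Fenwick~\cite{Fenwick}. Bille et al.~\cite{Bille} extend Fenwick trees to larger bases. Their queries handle a whole digit at a time, whereas we lower a digit by one at a time, which keeps the blocks short. Dinitz et al.~\cite{DES} show that $n$ unit-spaced points on a line have a spanning tree of total length $O(cn)$ and height $O(cn^{1/c})$ for $c=O(\log n)$, and that this trade-off is tight. Our dependencies form such a tree. None of these results is used in our proofs.

There are also parallel algorithms for particular structures, such as offline sequences of set operations~\cite{AGK}. Aksenov~\cite[Section~6]{Aksenov} reports an algorithm of Zinatulin that builds all versions of a persistent search tree in polylogarithmic depth. These do not address an arbitrary combine function, and we do not claim the best depth for any particular structure.

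\section{Preliminaries}
\label{sec:prelim}

\para{Parallel Cost Model.} We use the model of~\cite{SB}. The \emph{work} of a computation counts its operations, and its \emph{depth} is the length of its longest chain of dependent operations. Reads may be concurrent and writes are exclusive. In cost bounds, sizes and logarithms are taken to be at least $1$, and $\tilde O$ hides factors polylogarithmic in $n$.

\para{Persistence.} As in~\cite{SB}, operations leave their arguments intact, so several calls can use one structure at the same time.

\para{Prefix Structures.} The events $p_1,\dots,p_n\in P$, with $n\ge2$, are given in sweep order. Let $f:T\times T\to T$ be an associative \emph{combine function} with identity $I$, and let $g:P\to T$. The \emph{update function} is $h(t,p)=f(t,g(p))$, and the prefix structures are $t_0=I$ and $t_i=h(t_{i-1},p_i)$. The \emph{fold function} $\rho(p_j,\dots,p_i)$ returns the product of $g(p_j),\dots,g(p_i)$ under $f$, in this order. The assumptions of~\cite[Section~4]{SB} are that $t_i$ has size $|t_i|=O(i)$ and that the three functions have the costs in Table~\ref{tab:costs}.

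\begin{table}[ht]
\centering\small
\begin{tabular}{c|c|c|c}
\hline
 & \textbf{Work} & \textbf{Depth} & \textbf{Output size}\\
\hline
$h(t,p)$ & $O(\log|t|)$ & $O(\log|t|)$ & $O(|t|)$\\
$\rho(s)$ & $O(|s|\log|s|)$ & $O(\log|s|)$ & $O(|s|)$\\
$f(t,t')$ & $O(|t'|\log(|t|/|t'|+1))$ & $O(\log|t|\log|t'|)$ & $O(|t|+|t'|)$\\
\hline
\end{tabular}
\caption{\textbf{The function costs assumed by Sun and Blelloch} - Here $s$ is a sequence of events.}
\label{tab:costs}
\end{table}

\section{Prefix Structures Using Digit Sums}

By associativity, for any $1\le\ell\le i\le n$,
\begin{equation}
\label{eqn:jump}
t_i=f\bigl(t_{i-\ell},\ \rho(p_{i-\ell+1},\dots,p_i)\bigr).
\end{equation}
We call one evaluation of the right-hand side a \emph{jump} of length $\ell$. The two arguments of $f$ have sizes $O(n)$ and $O(\ell)$, so Table~\ref{tab:costs} implies that
\begin{equation}
\label{eqn:cost}
\text{a jump of length $\ell$ takes $O(\ell\log n)$ work and $O(\log^2n)$ depth.}
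\end{equation}

\para{The Algorithm.} Fix an integer base $r\ge2$, and let $\ell(i)$ be the largest of $1,r,r^2,\dots$ that divides $i$. We compute each $t_i$ by one jump of length $\ell(i)$, as soon as $t_{i-\ell(i)}$ is available. For example, in base ten the index $213$ is reached in $2+1+3$ jumps:
\[
0\to100\to200\to210\to211\to212\to213 .
\]

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwProg{Fn}{Function}{}{}
\SetKwFor{ParFor}{parallel\_for}{do}{}
\KwIn{The events $p_1,\dots,p_n$ in order, the functions $f$ and $\rho$, the identity $I$, and a base $r\ge2$.}
\KwOut{The prefix structures $t_0,\dots,t_n$.}
$t_0\gets I$; \textsc{Visit}$(0)$\;
\Fn{\textsc{Visit}$(j)$}{
  \ParFor{$q\in\{1,r,r^2,\dots\}$ with $j+q\le n$ and $\ell(j+q)=q$}{
    $t_{j+q}\gets f(t_j,\rho(p_{j+1},\dots,p_{j+q}))$; \textsc{Visit}$(j+q)$\;
  }
}
\caption{Building the prefix structures by jumps.}
\label{algo:jump}
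\end{algorithm}

Algorithm~\ref{algo:jump} spells this out. Each $t_i$ with $i\ge1$ is written once, by \textsc{Visit}$(i-\ell(i))$, and is correct by~\eqref{eqn:jump}. A call tries $O(\log n)$ powers $q$, checking that $q$ divides $j+q$ and $rq$ does not. This overhead is within the bound~\eqref{eqn:cost} for one jump, so it suffices to count jumps.

\begin{theorem}
\label{thm:main}
Suppose that $f$ is associative, the structures are persistent, and the bound~\eqref{eqn:cost} holds. For every integer $c\ge1$, Algorithm~\ref{algo:jump} with $r=\lfloor n^{1/c}\rfloor+1$ builds all prefix structures in $O(cn\log n)$ work and $O(cn^{1/c}\log^2n)$ depth. The hidden constants do not depend on $c$.
\end{theorem}

\begin{proof}
Since $r^c>n$, every index has at most $c$ digits in base $r$, and every jump has one of the $c$ lengths $1,r,\dots,r^{c-1}$.
\begin{enumerate}[noitemsep,topsep=2pt]
\item \textbf{Work}. The jumps of length $q$ end at distinct positive multiples of $q$. There are at most $n/q$ of them, so together they take $O(n\log n)$ work. All $c$ lengths take $O(cn\log n)$.
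\item \textbf{Depth}. Subtracting $\ell(i)$ from $i$ lowers its last nonzero digit by one and changes no other digit. Hence the number of jumps from $0$ to $i$ is the digit sum of $i$, which is at most $c(r-1)\le cn^{1/c}$. Each jump has depth $O(\log^2n)$.\qedhere
\end{enumerate}
\end{proof}

The bounds in Theorem~1 and Corollary~1 of~\cite{SB} correspond to two choices of $c$.

\begin{corollary}
\label{cor:sb}
Under the assumptions of Section~\ref{sec:prelim}, all prefix structures can be built
\begin{enumerate}[label=(\alph*),noitemsep,topsep=2pt]
\item in $O(n\log n)$ work and $O(n^{1/3}\log^2n)$ depth, and so in $O(\sqrt n\log^{1.5}n)$ depth;
\item in $O(\frac1\epsilon n\log n)$ work and $O(n^\epsilon\log^3n)$ depth, for any $0<\epsilon\le1$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $c=3$. For (b), take $c=\lceil\min(1/\epsilon,\log_2n)\rceil$, so that $n^{1/c}\le\max(n^\epsilon,2)$.
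\end{proof}

\para{The Three-Step Algorithm.} The construction bounds are now proved. The same counting also covers the particular algorithm named in Theorem~1 of~\cite{SB}. That algorithm cuts the events into blocks of length $r$ and folds the blocks in parallel. It then combines the folds one after another to get $t_r,t_{2r},\dots$, and finally fills in the other indices using $h$, with the blocks in parallel. In our terms it uses only the lengths $r$ and $1$, with the folds done in advance and with $h$ performing the unit jumps. The block length below is the one chosen in~\cite{SB}.

\begin{theorem}[Sun and Blelloch]
\label{thm:three}
Under the assumptions of Section~\ref{sec:prelim}, the three-step algorithm with $r=\Theta(\sqrt{n\log n})$ builds all prefix structures in $O(n\log n)$ work and $O(\sqrt n\log^{1.5}n)$ depth.
\end{theorem}

\begin{proof}
It is correct by~\eqref{eqn:jump}, and each of the two lengths takes $O(n\log n)$ work as before. A chain of dependent calls has at most one fold, $n/r$ combines and $r$ updates. The depth is therefore $O(\frac nr\log^2n+r\log n)=O(\sqrt n\log^{1.5}n)$, which absorbs the $O(\log n)$ depth of starting the parallel loops.
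\end{proof}

\section{Conclusion}

In this paper we gave one short proof of both parallel sweepline bounds of Sun and Blelloch. Every prefix structure is computed by a single jump, the jumps of each length cover each event at most once, and the number of jumps leading to an index is its digit sum. The argument applies to any sweep over persistent structures whose combine function is associative and whose jumps satisfy~\eqref{eqn:cost}.

\end{document}
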